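\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\rr}{\mathfrak r}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\sA}{\mathsf A}
\DeclareMathOperator{\tr}{tr}

\title{On the Devil's staircase of the joint spectral radius along algebraic families of pairs of non-negative $2\times2$ matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

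\begin{document}
\maketitle

\begin{abstract}
Morris and Sidorov showed that for certain families $(A_0,\alpha A_1)$ of $2\times2$ matrices, the frequency of the second matrix in the products of fastest growth is a Devil's staircase in $\alpha$, with a step at every rational value in $(0,1)$ and at no irrational one. We ask whether an irrational step can appear when the pair moves along some other path. For non-negative $2\times 2$ matrices we prove that this happens on some analytic paths, but on no non-trivial algebraic path. We deduce that in every non-trivial algebraic family of such pairs with $d$ parameters, the finiteness property fails only on a set of Hausdorff dimension at most $d-1$. The main step is a transcendence theorem: the value of $\alpha$ which produces a given irrational frequency, and the resulting joint spectral radius, are algebraically independent functions along every non-constant algebraic arc of normalised traces on which they are defined.
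\end{abstract}

\section{Introduction}

The \emph{joint spectral radius} of a pair $\sA=(A_0,A_1)$ of real $2\times2$ matrices is
\[
\varrho(\sA):=\lim_{n\to\infty}\max_{i_1,\dots,i_n}\|A_{i_1}\cdots A_{i_n}\|^{1/n}.
\]
By the Berger--Wang theorem \cite{BW} it is also the supremum of $\rho(A_{i_1}\cdots A_{i_n})^{1/n}$ over all finite products, where $\rho$ is the spectral radius. The pair has the \emph{finiteness property} if this supremum is attained. Lagarias and Wang \cite{LW} conjectured that it always is. Counterexamples were found in \cite{BM,BTV,Koz}, and an explicit one in \cite{HMST}.

These counterexamples all lie in families of the form $(A_0,\alpha A_1)$. In such a family the products of fastest growth follow Sturmian sequences, in which the second matrix has a well-defined frequency $\rr$, the \emph{$1$-ratio}. The finiteness property fails when $\rr$ is irrational. Morris and Sidorov \cite{MS} proved that $\rr$ is a Devil's staircase in $\alpha$ which is irrational only on a set of Hausdorff dimension zero. They also gave a formula for the unique parameter $\alpha_\gamma$ at which $\rr$ equals a given irrational $\gamma$. Jenkinson and Pollicott \cite{JP} obtained a staircase in $\alpha$ for an open set of pairs; see also \cite{BS}. Laskawiec \cite{Las} has since classified the optimal products for a large class of pairs, including those with positive entries.

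To our knowledge every staircase described so far in this setting arises by rescaling one matrix. This is a very special way to move a pair, since it leaves the projective actions unchanged and makes $\rr$ the derivative of a convex function of $\log\alpha$. Results about rescaling say little about other families, such as the pairs of determinant one, which are also known to contain counterexamples \cite[\S2.2]{OR}. They do not even exclude a polynomial family consisting entirely of inequivalent counterexamples. We therefore ask: \emph{can the $1$-ratio remain at an irrational value while the pair varies?}

We answer this question for non-negative $2\times 2$ matrices. Firstly, we show that it can. The pairs with a given irrational $1$-ratio form a real-analytic hypersurface.

Secondly, we show that these hypersurfaces contain no algebraic arcs, apart from those along which the pair changes only by conjugation and by a common scalar factor. It follows that the dimension theorem of \cite{MS} extends to every non-trivial algebraic family. In a one-parameter algebraic family on which $\rr$ is defined, its graph over a compact interval is made of finitely many monotone staircases.

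Finally, we obtain some arithmetic information. It is left open in \cite[\S8]{MS} whether the number $\alpha_\gamma$ is irrational. We do not settle this. We prove a strong form of its analogue for functions, and deduce that for fixed $\gamma$ a compact range of normalised traces contains only $O(H^\varepsilon)$ classes of rational counterexamples with $1$-ratio $\gamma$ and height at most $H$.

\section{Notation and statement of results}

For a finite word $w$ in the letters $0,1$ we write $|w|$ for its length, $|w|_i$ for the number of occurrences of $i$, and $\varsigma(w):=|w|_1/|w|$ for its \emph{slope}. The \emph{Christoffel pairs} are the pairs of words obtained from $(0,1)$ by repeatedly replacing $(u,v)$ with $(u,uv)$ or with $(uv,v)$. Their members are the \emph{Christoffel words}. On taking slopes this becomes the Stern--Brocot construction. Thus each reduced fraction $p/q\in[0,1]$ is the slope of exactly one Christoffel word $w_{p/q}$, which has length $q$, and Christoffel pairs correspond to pairs of Farey neighbours.

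Two pairs of matrices are \emph{equivalent} if one is a positive multiple of a simultaneous conjugate of the other. If $A_0$ and $A_1$ have positive determinants, put $B_i:=A_i/\sqrt{\det A_i}$ and
\[
P=(x,y,z):=(\tr B_0,\ \tr B_1,\ \tr B_0B_1),\qquad \alpha:=\sqrt{\det A_1/\det A_0},
\]
so that $\sA$ is equivalent to $(B_0,\alpha B_1)$. Define
\[
\kappa:=x^2+y^2+z^2-xyz-4=-\det(B_0B_1-B_1B_0).
\]
If $\kappa\ne0$ then $(P,\alpha)$ determines the equivalence class of $\sA$, and if $\kappa=0$ then the matrices are simultaneously triangularisable over $\C$; see \cite[Theorem~2.1]{Las}. The trace of $B_{w_1}\cdots B_{w_n}$ is a polynomial in $P$, which we denote by $\tau(w)$. We write $\lambda(\tau)$ for the root of larger modulus of $\lambda+\lambda^{-1}=\tau$.

\begin{definition}
Let $\cR:=\{P\in\R^3\colon x\ge2,\ y\ge 2,\ z>xy/2,\ \kappa>0\}$. A pair is \emph{co-parallel} if its determinants are positive and $P\in\cR$.
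\end{definition}

The term is taken from \cite{Las}, but we require positive traces and allow $x=2$ or $y=2$. The principal example of \cite{HMST,MS} has $P=(2,2,3)$. The following proposition collects facts which are essentially known from \cite{MS,Las}. We derive them in \S3.

\begin{proposition}\label{basic}
\begin{enumerate}
\item For $P\in\cR$, the function $S(p/q):=q^{-1}\log\lambda(\tau(w_{p/q}))$ extends to a continuous, strictly concave function on $[0,1]$ which is differentiable at every irrational point.
\item Let $\sA$ be co-parallel, and let $\rr=\rr(P,\alpha)$ be the point of $[0,1]$ at which $\omega\mapsto S(\omega)+\omega\log\alpha$ is greatest. Then $\varrho(B_0,\alpha B_1)=e^{S(\rr)}\alpha^{\rr}$, and $\sA$ has the finiteness property if and only if $\rr$ is rational. The function $\rr$ is continuous.
\item A pair of non-negative $2\times2$ matrices which is not co-parallel has the finiteness property.
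\end{enumerate}
\end{proposition}

We call $\rr$ the \emph{$1$-ratio}, in agreement with \cite{MS}. For irrational $\gamma\in(0,1)$ and $P\in\cR$ put
\[
\alpha_\gamma(P):=e^{-S'(\gamma)},\qquad \varrho_\gamma(P):=e^{S(\gamma)-\gamma S'(\gamma)}.
\]
Then $\rr(P,\alpha)=\gamma$ precisely when $\alpha=\alpha_\gamma(P)$, and in that case $\varrho(B_0,\alpha B_1)=\varrho_\gamma(P)$.

\begin{definition}
Let $I\subseteq\R^d$ be open and connected. A family $(\sA(t))_{t\in I}$ of pairs is \emph{algebraic} if the entries are real-analytic functions which are algebraic over $\R(t_1,\dots,t_d)$. It is \emph{non-trivial} if there is no nonempty open subset of $I$ on which all of the pairs are equivalent.
\end{definition}

Our main result is as follows.

\begin{theorem}\label{main}
Let $(\sA(t))_{t\in I}$ be a non-trivial algebraic family of pairs of non-negative $2\times2$ matrices, where $I\subseteq\R^d$.
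\begin{enumerate}
\item The set of $t$ for which $\sA(t)$ lacks the finiteness property has Hausdorff dimension at most $d-1$.
\item Suppose that $d=1$ and that every $\sA(t)$ is co-parallel. Then each compact subinterval of $I$ is a finite union of intervals on which $\rr$ is monotone, and contains only finitely many preimages of each irrational number. Outside a closed subset of $I$ of Hausdorff dimension zero, $\rr$ is locally constant and rational.
\end{enumerate}
\end{theorem}

The assumption that the family is algebraic enters only through our second theorem.

\begin{theorem}\label{indep}
Let $\gamma\in(0,1)$ be irrational.
\begin{enumerate}
\item The functions $\alpha_\gamma$ and $\varrho_\gamma$ extend holomorphically to a neighbourhood of $\cR$ in $\C^3$.
\item Let $t\mapsto P(t)$ be a non-constant real-analytic map from an interval into $\cR$ whose coordinates are algebraic over $\R(t)$. Then $\alpha_\gamma(P(t))$ and $\varrho_\gamma(P(t))$ are algebraically independent over $\C(t)$.
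\end{enumerate}
\end{theorem}

No Diophantine condition is imposed on $\gamma$.

\begin{example}
For $t>0$ let $P(t)=(2,2,2+t)$. By Theorem~\ref{indep}(i), the pairs
\[
\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad \alpha_\gamma(P(t))\begin{pmatrix}1&0\\t&1\end{pmatrix}
\]
form a real-analytic family of pairwise inequivalent counterexamples. Theorem~\ref{main} is therefore false for analytic families. If $\alpha_\gamma(P(t))$ is replaced by any positive analytic function which is algebraic over $\R(t)$, the set of counterexamples has dimension zero.
\end{example}

For a co-parallel pair with rational entries the numbers $x^2,y^2,z^2,\alpha^2$ are rational. We define the \emph{height} of its equivalence class to be the largest of their numerators and denominators.

\begin{corollary}\label{count}
Let $\gamma\in(0,1)$ be irrational, let $Y\subset\cR$ be compact and let $\varepsilon>0$. The number of equivalence classes of rational co-parallel pairs with $P\in Y$, $1$-ratio $\gamma$ and height at most $H$ is $O_{\gamma,Y,\varepsilon}(H^\varepsilon)$.
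\end{corollary}

To prove Theorem~\ref{indep} we continue $\alpha_\gamma$ and $\varrho_\gamma$ to the set of complex triples whose traces tend to infinity along the Christoffel words approximating $\gamma$ (\S4). We expand these traces in a series, some of whose coefficients can be found exactly and are large (\S5). An algebraic relation would make $\log|\alpha_\gamma|$ bounded near a boundary point of the set, and this would bound those coefficients (\S\S6--7). Theorem~\ref{main} is deduced in \S8.

The continued functions play the part of B\"ottcher coordinates. For polynomials in one variable, the transcendence of such coordinates was proved by Becker and Bergweiler \cite{BB}, and their algebraic relations are studied in \cite{Sal}. Here there is in general no single map being iterated, and so no functional equation to work with.

\section{Convex analysis and the steps of the staircase}

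For a Christoffel pair write $P(u,v):=(\tau(u),\tau(v),\tau(uv))$. If $P(u,v)=(x,y,z)$, the Cayley--Hamilton theorem gives
\begin{equation}\label{maps}
P(u,uv)=(x,z,xz-y),\qquad P(uv,v)=(z,y,yz-x).
\end{equation}
These maps are polynomial automorphisms of $\C^3$ which preserve $\kappa$. Consequently
\begin{equation}\label{exch}
\tau(v)\tau(uuv)=\tau(uv)^2+\tau(u)^2-4-\kappa,\qquad
\tau(u)\tau(uvv)=\tau(uv)^2+\tau(v)^2-4-\kappa.
\end{equation}
With $\zeta:=\lambda(x)\lambda(y)$ and $\zeta':=\lambda(x)/\lambda(y)$ we also have
\begin{equation}\label{factor}
\kappa=(z-\zeta-1/\zeta)(z-\zeta'-1/\zeta').
\end{equation}
For $R\ge2$ let $E_R:=\{P\in\C^3\colon |x|>R,\ |y|>R,\ |z|>|xy|/2\}$. The next lemma is a form of the usual escape criterion for trace maps \cite{Sut,BIST,Bow}.

\begin{lemma}\label{esc}
Both maps \eqref{maps} send $\cR$ into $\cR$ and $E_R$ into $E_R$. Suppose that $P(u,v)\in E_2$, and that $w$ is a Christoffel word with slope in $[\varsigma(u),\varsigma(v)]$, made of $i$ copies of $u$ and $j$ copies of $v$. Then
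\[
|\tau(w)|/2\ge(|\tau(u)|/2)^i(|\tau(v)|/2)^j.
\]
\end{lemma}

\begin{proof}
In either set $|z|>|y|$ and $|xz|>2|y|$. This gives invariance under the first map, and the second is symmetrical. The inequality follows by induction from $|z|/2>(|x|/2)(|y|/2)$.
\end{proof}

Let $P\in\cR$. Every Christoffel word other than $0$ and $1$ then has trace greater than $2$. Call an interval $J$ \emph{admissible} if it is $[1/m,1-1/m]$ for an integer $m\ge3$, or $[0,1/2]$ with $x>2$, or $[1/2,1]$ with $y>2$. Such an interval is a finite union of intervals $[\varsigma(u),\varsigma(v)]$ with $P(u,v)\in E_2$. Hence there are $c,C>0$ such that, throughout a complex neighbourhood of $P$,
\begin{equation}\label{growth}
2e^{cq}\le|\tau(w_{p/q})|\le e^{Cq}\qquad\text{for all }p/q\in J.
\end{equation}
The upper bound holds for all words and on every bounded subset of $\C^3$, since such a subset is realised by a bounded set of pairs in $SL_2(\C)$.

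\begin{lemma}\label{steps}
Proposition~\ref{basic}(i) holds. Let $-f^-_\omega$ and $-f^+_\omega$ be the left and right derivatives of $S$ at $\omega$, regarded as functions of $P\in\cR$.
\begin{enumerate}
\item For $\omega=p/q\in(0,1)$ the functions $f^\pm_\omega$ are real-analytic, and
\begin{equation}\label{ell}
\ell_\omega:=f^+_\omega-f^-_\omega=-q\log\left(1-\frac{\kappa}{\tau(w_\omega)^2-4}\right)>0.
\end{equation}
\item The function $f_0^+$ is real-analytic where $x>2$ and equals $-\infty$ where $x=2$. Likewise $f_1^-$ is real-analytic where $y>2$ and equals $+\infty$ where $y=2$.
\item The measure $-S''$ on $(0,1)$ is carried by the rationals.
\end{enumerate}
\end{lemma}

The calculation follows \cite[\S5]{MS}. For $\kappa=-4$ the counterpart of \eqref{ell} is due to Hines \cite{Hin}.

\begin{proof}
Put $L(w):=\log\lambda(\tau(w))$ and $g(u,v):=L(uv)-L(u)-L(v)$. On $\cR$, \eqref{factor} gives $z>\zeta+1/\zeta$, so $g(u,v)>0$ for every Christoffel pair. The chord of $S$ over $[\varsigma(u),\varsigma(v)]$ has gradient $\sigma(u,v):=|u|L(v)-|v|L(u)$, and
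\begin{equation}\label{chord}
\sigma(u,uv)=\sigma(u,v)+|u|g(u,v),\qquad \sigma(uv,v)=\sigma(u,v)-|v|g(u,v).
\end{equation}

Let $w=uv=w_{p/q}$ and $\lambda=\lambda(\tau(w))>1$. Allowing inverses, we may write $\tau(uw^k)=\beta\lambda^k+\beta'\lambda^{-k}$ for all $k\in\Z$, and $\tau(w^kv)=\tau(uw^{-k-1})$. These traces are all at least $2$, so $\beta,\beta'>0$. Evaluating $\kappa$ at $P(u,w)$ gives $\kappa=(\tau(w)^2-4)(1-\beta\beta')$. By \eqref{chord} the following limits are monotone:
\[
\sigma(uw^k,w)\searrow|u|\log\lambda-q\log\beta,\qquad
\sigma(w,w^kv)\nearrow|u|\log\lambda+q\log\beta'.
\]
The first limit exceeds the second by $-q\log\beta\beta'>0$. Thus the piecewise linear interpolant of $S$ at each stage of the Stern--Brocot construction is concave. It follows that $S$ is concave with a corner at each rational in $(0,1)$, and (i) follows too.

Gelfand's formula gives $\limsup_k S(1/k)\le S(0)$, and together with concavity this proves continuity at $0$. We have $-f_0^+=\lim_k(L(0^k1)-(k+1)L(0))$. If $x>2$ then $\tau(0^k1)/\lambda(x)^k$ has a positive limit which is analytic in $P$. If $x=2$ then $\tau(0^k1)=y+k(z-y)\to\infty$. The point $1$ is treated in the same way, which proves (ii).

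Let $J$ be admissible and let $[\varsigma(u),\varsigma(v)]\subseteq J$. At $P(u,v)$ the second factor of \eqref{factor} exceeds $\sqrt{(\tau(u)^2-4)(\tau(v)^2-4)}$, which is bounded below by \eqref{growth}. The first factor is therefore bounded, and $g(u,v)=O(1/\zeta)=O(e^{-c|uv|})$. By \eqref{chord}, the mass which $-S''$ gives to the open interval $(\varsigma(u),\varsigma(v))$ is
\[
\sum_{k\ge0}\bigl(|u|\,g(u,u^kv)+|v|\,g(uv^k,v)\bigr)=O(e^{-c|uv|/2}).
\]
For large $n$ the fractions with denominator at most $n$ divide $J$ into $O(n^2)$ such intervals, each with $|uv|>n$. Letting $n\to\infty$ proves (iii), and with it differentiability at irrational points.
\end{proof}

We use the following parts of Laskawiec's classification \cite[Theorem~1.10]{Las}. A pair of real $2\times2$ matrices has the finiteness property if the determinants are not both positive. It also has it if both matrices are diagonalisable over $\R$ and $\det(A_0A_1-A_1A_0)>0$. For a co-parallel pair with $x,y>2$, there is a Sturmian measure whose top Lyapunov exponent is $\log\varrho(\sA)$. Here the Sturmian measures are shift-invariant measures which depend continuously on a slope $\omega\in[0,1]$, and for rational $\omega$ are carried by the periodic orbit of $w_\omega$; see \cite[Proposition~1]{JP}.

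\begin{proof}[Proof of Proposition~\ref{basic}(ii) and (iii)]
Suppose first that $P\in\cR$ and $x,y>2$. Since
\begin{equation}\label{disc}
4\kappa=(2z-xy)^2-(x^2-4)(y^2-4),
\end{equation}
we can realise $P$ by positive matrices $B_0,B_1$ with diagonals $(x/2,x/2)$ and $(y/2,y/2)$. For positive matrices the logarithm of the norm of a product is additive up to a bounded error, so the Lyapunov exponent is continuous in the measure. For $(B_0,\alpha B_1)$ the exponent of the Sturmian measure of slope $\omega$ is therefore $S(\omega)+\omega\log\alpha$, and the formula for $\varrho$ follows.

Given a word $w$ containing both letters, choose $\alpha$ with $\rr=\varsigma(w)$. We obtain
\[
\log\rho(B_{w_1}\cdots B_{w_n})\le|w|\,S(\varsigma(w)).
\]
This is trivial for the remaining words, and it extends to all of $\cR$ by continuity. By the Berger--Wang theorem the formula for $\varrho$ holds on all of $\cR$. A word can attain $\varrho$ only if its slope is $\rr$, and $w_\rr$ does so when $\rr$ is rational. For rational $\omega\in(0,1)$ we have
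\begin{equation}\label{level}
\rr\ge\omega\iff\log\alpha\ge f_\omega^-,\qquad \rr\le\omega\iff\log\alpha\le f^+_\omega,
\end{equation}
so $\rr$ is continuous.

Now let $\sA$ be non-negative and lack the finiteness property. Its determinants are positive and its eigenvalues are real, so $x,y\ge2$. Triangularisable pairs have the finiteness property, so $\kappa\neq0$. If $\kappa<0$ then $x,y>2$ by \eqref{disc}, and the classification gives a contradiction. Hence $\kappa>0$. Let $\delta_i$ be the first diagonal entry of $B_i$ minus the second. Non-negativity gives $\delta_0^2\le x^2-4$, $\delta_1^2\le y^2-4$ and $2z-xy\ge\delta_0\delta_1$. By \eqref{disc} this forces $2z>xy$.
\end{proof}

\section{Analytic continuation}

In \S\S4--7 we fix an irrational $\gamma\in(0,1)$. Let $(u_n,v_n)_{n\ge0}$ be the sequence of Christoffel pairs with $\varsigma(u_n)<\gamma<\varsigma(v_n)$, starting from $(0,1)$. At each step one word is \emph{kept} and the other is \emph{discarded}, and every word of the sequence is eventually discarded. Put $h(w):=|w|_1-\gamma|w|$. Then $h(u_n)<0<h(v_n)$, and both tend to zero.

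For $P\in\C^3$ write $P_n=(x_n,y_n,z_n):=P(u_n,v_n)$. We say that $P$ \emph{escapes} if $P_n\in E_2$ for some $n$. The set $\cE$ of escaping points is open and contains $\cR$. By Lemma~\ref{esc}, $|x_n|$ and $|y_n|$ tend to infinity locally uniformly on $\cE$.

By a \emph{character} we mean a function on words of the form $W(w)=U^{|w|_0}V^{|w|_1}$ with $U,V\in\C^*$. When convenient we identify $w$ with $(|w|_0,|w|_1)\in\Z^2$. Since $u_n,v_n$ form a basis of $\Z^2$, for $P\in\cE$ and large $n$ there is a unique character $W_n$ with $W_n(u_n)=\lambda(x_n)$ and $W_n(v_n)=\lambda(y_n)$.

When $\gamma$ has a periodic continued fraction, the next two lemmas amount to the conjugacy between a trace map near infinity and a monomial map, for which see Cantat \cite{Can}. In this section and the next we work in a region $|\kappa|<K$, and all constants depend on $K$ alone. In particular they do not depend on $\gamma$ or $n$.

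\begin{lemma}\label{char}
The characters $W_n$ converge locally uniformly on $\cE$ to a character $W$, so that $U:=W(0)$ and $V:=W(1)$ are holomorphic and nowhere zero. On $\cR$ we have $U=\varrho_\gamma$ and $U/V=\alpha_\gamma$. There is a constant $R$ such that if $|\kappa|<K$ and $P_n\in E_R$, then
\[
W(w)=\lambda(\tau(w))\bigl(1+O(|x_ny_n|^{-2})\bigr)\qquad\text{for }w=u_n,\ v_n,\ u_nv_n.
\]
\end{lemma}

\begin{proof}
For large $R\ge4$ the second factor of \eqref{factor} has modulus at least $|xy|/4$ on $E_R$. Hence $z=\zeta+1/\zeta+O(|xy|^{-1})$, and so $\lambda(z)=\lambda(x)\lambda(y)e^{g}$ with $g=O(|xy|^{-2})$.

Suppose that $P_n\in E_R$ and $N\ge n$. Let $g_N$ be the value of $g$ at $P_N$, and let $l_N$ be the length of $u_Nv_N$ as a word in $u_n,v_n$. The character $W_{N+1}/W_N$ equals $1$ on the kept word and $e^{g_N}$ on the discarded word. The coordinates of $u_n$ and $v_n$ in the basis $u_N,v_N$ have modulus at most $l_N$. On $u_n$ and $v_n$ this character therefore takes values $\exp O(l_N|g_N|)$. By Lemma~\ref{esc}, $|x_Ny_N|\ge2^{l_N-2}|x_ny_n|$. As $l_N$ is strictly increasing,
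\[
\sum_{N\ge n}l_N|g_N|=O(|x_ny_n|^{-2}),
\]
which proves both the convergence and the estimate.

On $\cR$, the function $\omega\mapsto(1-\omega)\log W_n(0)+\omega\log W_n(1)$ is the chord of $S$ over $[\varsigma(u_n),\varsigma(v_n)]$. These chords converge to the tangent at $\gamma$, which identifies $U$ and $V$.
\end{proof}

This proves Theorem~\ref{indep}(i). Define a pluriharmonic function on $\cE$ by $G:=(1-\gamma)\log|U|+\gamma\log|V|$. Then
\begin{equation}\label{modW}
\log|W(w)|=|w|\,G+h(w)\log|V/U|.
\end{equation}
In particular $G=\lim_N|u_N|^{-1}\log|x_N|$. It follows that $G$ is bounded above on bounded subsets of $\cE$, and by Lemma~\ref{esc} that
\begin{equation}\label{Glow}
G\ge\min\left\{\frac{\log(|x_n|/2)}{|u_n|},\ \frac{\log(|y_n|/2)}{|v_n|}\right\}>0\qquad\text{whenever }P_n\in E_2.
\end{equation}
We next recover the traces from $W$ and $\kappa$. Write $T_w:=\tau(w)/W(w)$ and $[w]:=W(w)^{-2}$.

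\begin{lemma}\label{inverse}
There is a constant $r\in(0,1)$ with the following property. Let $(u,v)=(u_n,v_n)$, $a:=[u]$ and $b:=[v]$. On the part of $\cE$ where $|a|,|b|<r$ and $|\kappa|<K$, the quantities $T_u,T_v,T_{uv}$ are functions of $(a,b,\kappa)$ alone. Every point of this polydisc with $ab\ne0$ occurs, the three functions extend holomorphically to the whole polydisc, and
\[
T_u=1+a+O(|ab|),\qquad T_v=1+b+O(|ab|),\qquad T_{uv}=1+O(|ab|).
\]
\end{lemma}

\begin{proof}
When $x_n$ and $y_n$ are large, the equation defining $\kappa$ has exactly one root $z_n$ with $|z_n|>|x_ny_n|/2$. Such triples are thus parametrised by $\kappa$ and by small nonzero $\xi:=1/\lambda(x_n)$ and $\eta:=1/\lambda(y_n)$. By Lemma~\ref{char},
\[
\bigl(1/W(u),\,1/W(v)\bigr)=\bigl(\xi(1+O(|\xi\eta|^2)),\ \eta(1+O(|\xi\eta|^2))\bigr).
\]
This map is bounded, so it extends holomorphically across $\xi\eta=0$. By Cauchy's estimates it is $C^1$-close to the identity in $(\xi,\eta)$ on a bidisc of fixed radius. It is therefore injective there, its image contains a bidisc of fixed radius, and its inverse is holomorphic in all three variables. The estimates now follow from Lemma~\ref{char} and $\tau=\lambda+1/\lambda$.

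Changing the signs of $x_n$ and $z_n$ changes the sign of $W(u)$, and leaves $W(v)$, $\kappa$ and $T_u,T_v,T_{uv}$ unchanged. The same holds with $u$ and $v$ exchanged. Hence we obtain holomorphic functions of $(a,b,\kappa)$.

It remains to see that there are no other escaping points with these values of $W$ and $\kappa$. If $P,P'\in\cE$ have the same $W$ and $\kappa$, then the injectivity just proved gives $P_N=P_N'$ for large $N$. The maps \eqref{maps} are invertible, so $P=P'$.
\end{proof}

\section{An explicit expansion of the traces}

The following proposition is the algebraic part of the argument. It shows that $T_u$ has only one term for each positive power of $b$, and it evaluates infinitely many of the coefficients.

\begin{proposition}\label{series}
Let $u,v,a,b$ be as in Lemma~\ref{inverse}, and let $\theta:=|h(v)/h(u)|$. There are holomorphic functions $c_j$ on the disc $|\kappa|<K$, depending on $\gamma$ and $n$, such that at every point of $\cE$ with $|\kappa|<K$ we have the absolutely convergent expansion
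\begin{equation}\label{exp}
T_u=1+a-\sum_{j=1}^\infty c_j(\kappa)\,a^{\lceil j\theta\rceil}b^j.
\end{equation}
If $\theta<1$ then $|c_j|\le C^j$ for a constant $C$. If some $u_N$ with $N>n$, written as a word in $u$ and $v$, contains $v$ exactly $j\ge1$ times, then
\[
c_j(\kappa)=j\kappa .
\]
The same statements hold with the roles of $(u_N)$ and $(v_N)$ exchanged.
\end{proposition}

\begin{proof}
Written in the letters $u,v$, the pairs $(u_N,v_N)_{N\ge n}$ form the sequence belonging to another irrational number, with the same $\theta$. We may therefore take $n=0$, so that $[w]=a^{|w|_0}b^{|w|_1}$. Let $\mathcal O$ be the integral domain of holomorphic functions on $|\kappa|<K$. By Lemma~\ref{inverse}, for each word $w$ of the sequence $T_w$ is an element of $\mathcal O[[a,b]]$ with constant term $1$.

\emph{Convergence.} For each $M$, the three coordinates of $P_M$ belong to the ring
\[
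\Lambda_M:=\mathcal O[[W(u_M)^{-1},W(v_M)^{-1}]]\,[W(u_M),W(v_M)].
\]
So do the coordinates of $P_0,\dots,P_{M-1}$, which are polynomials in them. By uniqueness of Laurent expansions, the resulting series for $\tau(0)$ consists of the same monomials as $W(0)T_0$. At any point of $\cE$ with $|\kappa|<K$, Lemma~\ref{inverse} applies to $(u_M,v_M)$ for large $M$. The series $T_0$ therefore converges absolutely to the right value at that point.

\emph{The monomials which occur.} Let $\nu(w):=\varepsilon|w|\pm h(w)$, where $\varepsilon>0$ is chosen so that the linear map $\nu\colon\Z^2\to\R$ is injective. This excludes only countably many $\varepsilon$. Take $M$ so large that $\nu(u_M),\nu(v_M)>0$. Define the degree of a nonzero element of $\Lambda_M$ to be the largest value of $\nu(m)$ among the monomials $W(m)$, $m\in\Z^2$, which occur in it. Degrees add under multiplication.

We claim that $\deg\tau(w)=|\nu(w)|$ for $w=u_N,v_N,u_Nv_N$ and all $N\le M$. This is clear for $N=M$. Suppose that it holds for $N+1$, and that $u_N$, say, is the discarded word. Put $p:=\nu(u_Nv_N)$ and $p':=\nu(v_N)$. The numbers $|p|,|p'|,0$ are distinct, so \eqref{exch} gives
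\[
\deg\tau(u_N)=2\max\{|p|,|p'|\}-|p+p'|=|p-p'|=|\nu(u_N)|.
\]
This proves the claim.

If $a^ib^j$ occurs in $T_0$ and $m=(i,j)$, we deduce that $\nu(u_0)-2\nu(m)\le|\nu(u_0)|$. Letting $\varepsilon\to0$ with each choice of sign gives $h(u_0)\le h(m)\le0$, that is, $j\theta\le i\le j\theta+1$. Since $\theta$ is irrational, $i=\lceil j\theta\rceil$ when $j\ge1$. The terms with $j=0$ are given by Lemma~\ref{inverse}. This proves \eqref{exp}. If $\theta<1$ then $\lceil j\theta\rceil\le j$, and the bound on $c_j$ is Cauchy's estimate.

\emph{The exact coefficients.} Let $w=u_{N+1}=u_Nv_N$. Choose an irrational $\gamma'$ between $\varsigma(u_N)$ and $\varsigma(w)$. Its sequence of pairs agrees with that of $\gamma$ up to index $N$, and then continues with $(u_N,w)$ in place of $(w,v_N)$. Denote its power series by $T'$. As $\varsigma(w)>\gamma'$, the previous step shows that $[w]$ does not occur in $T_0'$.

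We compare $T$ with $T'$ modulo the ideal generated by $a[w]$ and $b[w]$. For any pair $(u,v)$ of the sequence from which $u$ is discarded, \eqref{exch} reads
\begin{equation}\label{Texch}
T_uT_{uvv}=T_{uv}^2+[u]T_v^2-(4+\kappa)[uv],
\end{equation}
and there is a symmetrical relation when $v$ is discarded. Lemma~\ref{inverse} applied to $(w,v_N)$ gives $T_w\equiv1+[w]$, $T_{v_N}\equiv1+[v_N]$ and $T_{wv_N}\equiv1$. Substituting these into \eqref{Texch} gives
\[
T_{u_N}\equiv1+[u_N]-\kappa[w].
\]
By symmetry $T'_w\equiv1+[w]$, $T'_{u_N}\equiv1+[u_N]$ and $T'_{v_N}\equiv1+[v_N]-\kappa[w]$. For $s=u_N,v_N,w$ we have thus shown that
\begin{equation}\label{cross}
T_s-T'_s\equiv-\kappa\,\delta(s)\,[w],\qquad\text{where }\delta(s):=|s|_0|w|_1-|s|_1|w|_0.
\end{equation}

Let $(u,v)$ be a pair of index less than $N$ from which $u$, say, is discarded, and suppose that \eqref{cross} holds for $v$, $uv$ and $uvv$. Subtract the relations \eqref{Texch} for $T$ and for $T'$. Since all of the series have constant term $1$, we obtain
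\[
T_u-T_u'\equiv-\kappa\bigl(2\delta(uv)-\delta(uvv)\bigr)[w]=-\kappa\,\delta(u)\,[w].
\]
By descending induction \eqref{cross} holds for the word $0$. Hence the coefficient of $[w]$ in $T_0$ is $-\kappa|w|_1$, as required.
\end{proof}

\begin{remark}
The exponents in \eqref{exp} are those of a Hecke--Mahler series. The comparison \eqref{cross} was suggested by the wall-crossing formulae for theta functions on cubic surfaces \cite{GHKS}, although nothing from that theory is used here.
\end{remark}

\section{Algebraic independence: preliminaries}

Let $s_0,s_1,\dots$ be the distinct words which are kept, in order, and let $e_k\ge1$ be the number of consecutive steps for which $s_k$ is kept. For $k\ge1$, if we ignore the order of the words and of their factors, the sequence passes through the pairs $\{s_k,\,s_k^is_{k-1}\}$ for $0\le i\le e_k$, and $s_{k+1}=s_k^{e_k}s_{k-1}$. The signs of $h(s_k)$ alternate. We have $|h(s_k)|<|h(s_{k-1})|$, because $h(s_ks_{k-1})$ has the same sign as $h(s_{k-1})$.

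The next lemma adapts the proof that the traces of a Sturmian Schr\"odinger operator are bounded on its spectrum \cite{Sut,BIST}.

\begin{lemma}\label{bound}
For each bounded set $Y\subset\C^3$ there is $M>0$ such that $|\tau(s_k)|\le M+2|W(s_k)|$ on $Y\cap\cE$ for all $k\geq0$.
\end{lemma}

\begin{proof}
Write $\tau_k:=\tau(s_k)$ and choose $K>\sup_Y|\kappa|$. By Lemma~\ref{char} there is $R\ge2$ such that $P_n\in E_R$ implies $|x_n|\le2|W(u_n)|$ and $|y_n|\le2|W(v_n)|$. Fix $P\in Y\cap\cE$, and call $k$ \emph{early} if no pair of the sequence which contains $s_k$ has its triple in $E_R$. It suffices to bound $\tau_k$ for early $k$. By Lemma~\ref{esc} the early indices form an initial segment.

Put $K':=\sqrt{K+4+R^2}$. If one coordinate of a triple with $|\kappa|<K$ has modulus at most $R$, then the other two, $p$ and $p'$, satisfy $|p|^2\le R|pp'|+|p'|^2+K'^2$. Hence
\begin{equation}\label{compare}
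|p|\le(R+1)|p'|+K'.
\end{equation}
Let $M_0$ be the larger of $\sup_Y|\tau_0|$ and $(R+1)R+K'$.

Suppose that $k\ge1$ is early and that $|\tau_{k-1}|\le M_0<|\tau_k|$. Put $\chi_i:=\tau(s_k^is_{k-1})$, so that $\chi_{i+1}=\tau_k\chi_i-\chi_{i-1}$. If $1\le i\le e_k$ and $|\chi_{i-1}|\le|\tau_k|$, then $|\chi_i|\le R$, for otherwise $(\tau_k,\chi_i,\chi_{i+1})$ would lie in $E_R$. In particular $|\chi_1|\le R$. If $e_k\ge2$ then also $|\chi_2|\le R$, and \eqref{compare} gives $|\tau_k|\le M_0$, which is false. So $e_k=1$, and
\[
|\tau_{k+1}|=|\chi_1|\le M_0,\qquad|\tau_k|\le(R+1)M_0+K',
\]
the latter by \eqref{compare}. By induction, every early $k$ with $|\tau_k|>M_0$ is of this kind. We may take $M:=(R+1)M_0+K'$.
\end{proof}

We can now prove the central estimate. Functions on $\cE$ will be composed with the map $P$ without change of notation.

\begin{proposition}\label{unbounded}
Let $\Delta\subset\C$ be an open disc, and let $P\colon\Delta\to\C^3$ be a bounded holomorphic map such that $|\kappa-\kappa_0|\le|\kappa_0|/2$ on $\Delta$ for some constant $\kappa_0\ne0$. Let $D$ be a connected component of $P^{-1}(\cE)$ with $D\ne\Delta$. Then $\log|U/V|$ is unbounded on $D$.
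\end{proposition}

\begin{proof}
Suppose that it is bounded, and take $K:=2|\kappa_0|$. By \eqref{modW}, as $w$ runs through the words of the sequence,
\begin{equation}\label{unif}
\log|[w]|=-2|w|\,G+o(1)\qquad\text{uniformly on }D.
\end{equation}

\emph{Step 1: $G$ tends to zero at each point $t_*\in\Delta\cap\partial D$.} Otherwise there are points $t_m\to t_*$ of $D$ at which $G$ is bounded below by a positive constant. By \eqref{unif} we can fix $n$ so that $[u_n]$ and $[v_n]$ are as small as we please at every $t_m$. Lemma~\ref{inverse} then gives $|x_n|,|y_n|\ge3$ and $|z_n|\ge\frac23|x_ny_n|$ at every $t_m$, and hence at $t_*$. So $P(t_*)$ escapes, which is impossible at a boundary point of a component of $P^{-1}(\cE)$.

\emph{Step 2: a measure on the boundary.} Let $\pi\colon\mathbb D\to D$ be a universal covering by the unit disc. Let $\Gamma\subseteq\partial\mathbb D$ be the set where $\pi$ has a radial limit lying in $\Delta$. Such a limit belongs to $\partial D$, because $\pi$ is a covering map. By Step~1, $G\circ\pi$ has radial limit zero on $\Gamma$.

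The set $\Gamma$ has positive Lebesgue measure. If it did not, then after identifying $\Delta$ with $\mathbb D$ the map $\pi$ would be a non-constant inner function. By Frostman's theorem such a function omits only a subset of the disc of logarithmic capacity zero \cite[Theorem~II.6.4]{Gar}. Relatively closed sets of capacity zero are removable for bounded harmonic functions \cite[\S3.6]{Ran}. Thus $G$ would extend to a non-negative harmonic function on $\Delta$ which is positive on $D$ and vanishes on the nonempty set $\Delta\cap\partial D$. This contradicts the minimum principle.

Let $\mu$ be normalised Lebesgue measure on $\Gamma$. We identify a bounded holomorphic function $F$ on $D$ with the radial limit of $F\circ\pi$. If a uniformly bounded sequence $F_k$ of such functions tends to zero pointwise on $D$, then each Taylor coefficient of $F_k\circ\pi$ tends to zero. Trigonometric polynomials are dense in $L^1(\partial\mathbb D)$, so
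\begin{equation}\label{weak}
\int F_k\,\phi\,d\mu\to0\quad\text{and}\quad\int\overline{F_k}\,\phi\,d\mu\to0\qquad\text{for all }\phi\in L^1(\mu).
\end{equation}

\emph{Step 3: choice of a coefficient.} For each $k\ge1$ apply Proposition~\ref{series} to the word $s_{k-1}$ of the pair $\{s_{k-1},s_k\}$. Suppressing the dependence on $k$, write
\[
a=[s_{k-1}],\qquad b=[s_k],\qquad T=T_{s_{k-1}},\qquad m_i=a^{\lceil i\theta\rceil}b^i.
\]
Here $\theta<1$, so $|c_i|\le C^i$.

There are arbitrarily large $j$ such that $c_j(\kappa)=j\kappa$ for infinitely many $k$. If $(e_k)$ is unbounded then every $j$ has this property, by way of the word $s_k^js_{k-1}$ whenever $e_k\ge j$. If $(e_k)$ is bounded, fix $l\ge1$. The number of copies of $s_k$ in $s_{k+2l-1}$ is at least $l$ and is bounded independently of $k$, so it takes some value infinitely often.

Fix such a $j$, and let $k\to\infty$ through the corresponding indices. By Montel's theorem we may also assume that $c_1(\kappa),\dots,c_{j-1}(\kappa)$ converge uniformly on $\Delta$.

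\emph{Step 4: extraction of the coefficient.} By \eqref{unif}, for large $k$ we have $|a|,|b|\le2$ and $|b|\le2|a|$ on $D$. Moreover $b\to0$ pointwise on $D$, while $|a|$ and $|b|$ tend to $1$ in $L^\infty(\mu)$. Lemma~\ref{bound} gives
\begin{equation}\label{M1}
|1+a-T|\le M_1:=2M+5\qquad\text{on }D,
\end{equation}
where $M_1$ does not depend on $j$. For $i<i'$ the quotient $m_{i'}/m_i$ has the form $a^lb^{i'-i}$ with $0\le l\le i'-i$, so $|m_{i'}/m_i|\le(2|b|)^{i'-i}$. Divide \eqref{exp} by $m_j$ to obtain
\begin{equation}\label{split}
\frac{1+a-T}{m_j}=\sum_{i<j}c_i\frac{m_i}{m_j}+j\kappa+F,\qquad F:=\sum_{i>j}c_i\frac{m_i}{m_j}.
\end{equation}

Where $|b|\le1/(4C)$ we have $|F|\le4C^{j+1}|b|$. Elsewhere $|a|$ and $|b|$ are both at least $1/(8C)$, and \eqref{M1} and \eqref{split} bound $F$ independently of $k$. Thus $F$ is uniformly bounded on $D$ and tends to zero pointwise. By \eqref{weak}, $\int F\,d\mu\to0$.

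For $i<j$ the function $m_j/m_i$ is also uniformly bounded on $D$ and tends to zero pointwise. Its modulus tends to $1$ in $L^\infty(\mu)$, so $m_i/m_j-\overline{m_j/m_i}\to0$ in $L^\infty(\mu)$. Since $c_i(\kappa)$ converges uniformly, \eqref{weak} gives $\int c_im_i/m_j\,d\mu\to0$.

Integrating \eqref{split} and letting $k\to\infty$, we conclude that
\[
\frac{j|\kappa_0|}{2}\le j\left|\int\kappa\,d\mu\right|\le M_1.
\]
As $j$ may be arbitrarily large, this is a contradiction.
\end{proof}

\section{Algebraic independence: proof of Theorem~\ref{indep}}

By Lemma~\ref{char}, part (ii) of Theorem~\ref{indep} is contained in the following statement.

\begin{theorem}\label{complex}
Let $t\mapsto P(t)$ be a non-constant holomorphic map from a disc into $\cE$ whose coordinates are algebraic over $\C(t)$, and suppose that $\kappa(P(t))$ is not identically zero. Then $U(P(t))$ and $V(P(t))$ are algebraically independent over $\C(t)$.
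\end{theorem}

\begin{proof}
Regard the disc as a subset of the compact Riemann surface $X$ with function field $\C(t,x,y,z)$. Suppose that $\sum\varphi_{ij}U^iV^j=0$ on the disc, where the sum is finite and nonempty and each $\varphi_{ij}\in\C(t)$ is nonzero. Let $\Sigma\subset X$ be the finite set consisting of the poles of $P$ and the zeros and poles of $\kappa$ and of the $\varphi_{ij}$. Let $\Omega$ be the component of $P^{-1}(\cE)\setminus\Sigma$ which meets the disc. The relation holds throughout $\Omega$.

At each point of $\Omega$, the moduli of the two largest terms of the relation differ by a factor of at most the number of terms. This bounds one of finitely many nonzero integer combinations of $\log|U|$ and $\log|V|$. Since $\gamma$ is irrational, none of these linear forms is proportional to the one which defines $G$. Hence on $\Omega$
\begin{equation}\label{amoeba}
\bigl|\log|U|\bigr|+\bigl|\log|V|\bigr|\le C\Bigl(1+G+\max_{i,j}\bigl|\log|\varphi_{ij}|\bigr|\Bigr).
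\end{equation}

Suppose that $\Omega$ has a boundary point outside $\Sigma$. Let $\Delta$ be a small coordinate disc around it, and let $D$ be a component of $\Delta\cap\Omega$. The right side of \eqref{amoeba} is bounded on $D$, contrary to Proposition~\ref{unbounded}. Therefore $\Omega=X\setminus\Sigma$.

A positive harmonic function on a compact Riemann surface with finitely many punctures is constant, so $G$ is constant. By \eqref{amoeba}, $U$ and $V$ are meromorphic on $X$. At each point their orders satisfy $(1-\gamma)\operatorname{ord}U+\gamma\operatorname{ord}V=0$, so both orders vanish. Thus $U$ and $V$ are constant.

For each $K$, Lemma~\ref{inverse} with large $n$ now shows that where $|\kappa|<K$ the triple $P_n$, and hence $P$, is given by a holomorphic function of $\kappa$ on that disc. As $P$ is not constant, neither is $\kappa$, which therefore takes all but finitely many values on $\Omega$. The coordinates of $P$ are then entire algebraic functions of $\kappa$, and so they are polynomials in $\kappa$.

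Let $w$ be the word discarded at step $n$, and apply Proposition~\ref{series} to it with $K=1$. Here $\theta<1$ and $c_1(\kappa)=\kappa$, while $a$ and $b$ are constants which tend to zero as $n\to\infty$. Hence
\[
\frac{1+a-T_w}{ab}=\kappa+O(|b|)\qquad(|\kappa|<1),
\]
so $\tau(w)$ is not constant if $n$ is large. Consequently $x_n,y_n,z_n$ are non-constant polynomials in $\kappa$ for all large $n$.

If $\deg(x_ny_n-z_n)<\deg(x_ny_n)$ for such an $n$, then $P_n\in E_2$ for large $|\kappa|$, and \eqref{Glow} shows that $G$ is unbounded. This is false. The identity $z_n(x_ny_n-z_n)=x_n^2+y_n^2-4-\kappa$ therefore gives
\[
\deg z_n\le|\deg x_n-\deg y_n|<\max\{\deg x_n,\deg y_n\}
\]
for all large $n$. So $\max\{\deg x_n,\deg y_n\}$ never increases, and it has strictly decreased by the time that $u_n$ and $v_n$ have both been discarded. We obtain an infinite decreasing sequence of positive integers, and this contradiction completes the proof.
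\end{proof}

\begin{remark}
The hypothesis on $\kappa$ is necessary. If $\kappa=0$ and $P\in E_R$ with $R$ large, then $U=\lambda(x)$ and $V=\lambda(y)$ are algebraic.
\end{remark}

\begin{proof}[Proof of Corollary~\ref{count}]
Enlarge $Y$ to a compact semialgebraic subset of $\cR$. By Theorem~\ref{indep}(i), the set $\{(x^2,y^2,z^2,\alpha_\gamma(P)^2)\colon P\in Y\}$ is compact and subanalytic. It contains no semialgebraic set of positive dimension. Indeed such a set would contain an analytic arc with algebraic coordinates on which $P$ is not constant, contrary to Theorem~\ref{indep}(ii). By the theorem of Pila and Wilkie \cite[Theorem~1.8]{PW}, a compact subanalytic set with this property contains $O_\varepsilon(H^\varepsilon)$ rational points of height at most $H$.
\end{proof}

\section{Staircases in analytic families: proof of Theorem~\ref{main}}

It remains to show that a constant irrational $1$-ratio is the only way in which the conclusions of Theorem~\ref{main} can fail.

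\begin{proposition}\label{analytic}
Let $I\subseteq\R^d$ be open and connected, and let $(P,\alpha)\colon I\to\cR\times(0,\infty)$ be a real-analytic map along which $\rr$ is not constant. Let $Z$ be the set of points which have no neighbourhood on which $\rr$ is a rational constant. Then $Z$ has Hausdorff dimension at most $d-1$. If $d=1$, then $\rr$ is monotone on a sufficiently small interval on either side of each point, and the preimage of each irrational number has no accumulation point in $I$.
\end{proposition}

\begin{proof}
Call the functions $f=f^\pm_\omega\circ P$ the \emph{edges} of slope $\omega$, and put $\psi_f:=\log\alpha-f$. For irrational $\omega$ the two edges coincide. By Lemma~\ref{steps} and Theorem~\ref{indep}(i), an edge of slope $\omega$ is analytic on $I$ if $0<\omega<1$, and in every case it is analytic near each point where $\rr=\omega$. If $\psi_f(t)=0$ then $\rr(t)=\omega$, and each point of $Z$ is a zero of some $\psi_f$. The set of points near which a given $\psi_f$ vanishes identically is open and closed, and so it is empty, as $\rr$ is not constant. This already proves the last assertion.

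Fix $t_0\in Z$ and an edge $f_0$ such that $\psi:=\psi_{f_0}$ vanishes at $t_0$. By Lemma~\ref{steps}(ii) there is an interval $J$, admissible for $P(t_0)$, which is a neighbourhood of $\rr(t_0)$ in $[0,1]$. We work in a small ball $N$ around $t_0$ with $\rr(N)\subseteq J$, and consider only edges with slopes in $J$.

\emph{Nearby edges are nearly parallel.} By \eqref{growth} and \eqref{ell}, for $p/q\in J$ with $q$ large the function $\ell_{p/q}$ is holomorphic on a fixed complex neighbourhood of $t_0$. After adjusting the constants, it satisfies $e^{-Cq}\le|\ell_{p/q}|\le e^{-cq}$ there. The pluriharmonic function $\log|\ell_{p/q}|$ is $O(q)$, and hence so is its gradient on a smaller neighbourhood. The finitely many remaining $\ell_{p/q}$ are positive and analytic. For all $p/q\in J\cap(0,1)$ we therefore have
\begin{equation}\label{ellest}
\|\ell_{p/q}\|_{C^2(N)}\le Ce^{-cq},\qquad|\nabla\ell_{p/q}|\le Cq\,\ell_{p/q}\quad\text{on }N.
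\end{equation}
By Lemma~\ref{steps}(iii) the difference of two edges is, up to sign, the sum of $\ell_{p/q}$ over a set of fractions which does not depend on $t$. So the edges are bounded in $C^2(N)$. For $0<\beta<1$, H\"older's inequality gives
\[
\sum q\,\ell_{p/q}\le\Bigl(\sum\ell_{p/q}\Bigr)^\beta\Bigl(\sum q^{1/(1-\beta)}\ell_{p/q}\Bigr)^{1-\beta}.
\]
Hence any two edges $f,f'$ satisfy
\begin{equation}\label{holder}
|\nabla f-\nabla f'|\le C_\beta|f-f'|^\beta\qquad\text{on }N.
\end{equation}

\emph{Transversality.} The gradient inequality of \L ojasiewicz \cite{Loj} states that an analytic function $\psi$ vanishing at $t_0$ satisfies $|\nabla\psi|\ge c|\psi|^{\beta_0}$ near $t_0$, for some $c>0$ and $\beta_0\in(0,1)$. Choose $\beta\in(\beta_0,1)$. At a zero of $\psi_f$ we have $|f-f_0|=|\psi|$. After shrinking $N$, it follows from \eqref{holder} that for every edge $f$ and every $t\in N$,
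\begin{equation}\label{transv}
\psi_f(t)=0\ \text{ and }\ \psi(t)\ne0\quad\Longrightarrow\quad|\nabla\psi_f(t)-\nabla\psi(t)|<|\nabla\psi(t)|.
\end{equation}

\emph{Monotonicity.} Let $d=1$, and take a small open interval with endpoint $t_0$ on which neither $\psi$ nor $\psi'$ vanishes. Suppose that $\psi'>0$ there. By \eqref{transv} each $\psi_f$ has positive derivative at each of its zeros in the interval, so it cannot pass from a non-negative value to a negative one. By \eqref{level}, $\rr$ is non-decreasing on the interval. If $\psi'<0$ then $\rr$ is non-increasing in the same way. Near points outside $Z$ there is nothing to prove.

\emph{Dimension.} The zero set of $\psi$ in $N$ is a proper analytic subset and has dimension at most $d-1$. Let $t_1\in Z\cap N$ with $\psi(t_1)\ne0$, and choose an edge $f_1$ with $\psi_{f_1}(t_1)=0$. By \eqref{transv} we may assume, after a rotation, that $\partial_1\psi_{f_1}(t_1)>0$. By \eqref{holder} and the $C^2$ bound, there are $\eta>0$ and a cube $Q\subset N$ centred at $t_1$ such that
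\[
\inf_Q|\psi_f|\le\eta\quad\Longrightarrow\quad\partial_1\psi_f\ge\eta\ \text{ throughout }Q.
\]

Let $n$ be large and put $\delta:=e^{-cn/2}$. By \eqref{ellest}, every edge is uniformly within $\delta$ of one of the $O(n^2)$ edges whose slope is a fraction with denominator at most $n$. Thus $Z\cap Q$ is covered by $O(n^2)$ sets of the form $\{t\in Q\colon|\psi_f(t)|\le\delta\}$. The functions $\psi_f$ are uniformly Lipschitz, and $\partial_1\psi_f\ge\eta$ whenever this set is nonempty. Each such set is therefore covered by $O(\delta^{1-d})$ cubes of side $\delta$. As $n=O(\log(1/\delta))$, the dimension of $Z\cap Q$ is at most $d-1$.

Countably many such cubes cover $(Z\cap N)\setminus\{\psi=0\}$, and countably many balls $N$ cover $Z$. The proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $I'\subseteq I$ be the open set on which both determinants and $\kappa$ are positive. The proof of Proposition~\ref{basic}(iii) shows that $I'$ is exactly the set of $t$ for which $\sA(t)$ is co-parallel, and that the finiteness property holds outside it. On each of the countably many components of $I'$, the map $(P,\alpha)$ is analytic and has algebraic coordinates. It is not constant, because the family is non-trivial.

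Suppose that $\rr$ is equal to an irrational constant $\gamma$ on a component. Then $\alpha=\alpha_\gamma(P)$ there, so $P$ is not constant. On a generic line segment in the component, $P$ is still non-constant and $P$ and $\alpha$ are algebraic functions of one variable. This contradicts Theorem~\ref{indep}(ii).

On each component, therefore, either $\rr$ is a rational constant or Proposition~\ref{analytic} applies. Part (i) follows by Proposition~\ref{basic}(ii). In part (ii) we have $I'=I$, and the assertions follow from Proposition~\ref{analytic} by compactness.
\end{proof}

\end{document}
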